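# The Sample Complexity of Direct Change Estimation in Well-Conditioned Ising Models with a Smooth Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to estimate the change between two $p$-dimensional Ising models, each of which may be dense. We assume that both models are well conditioned (bounded operator norm, Fisher information bounded above and below) and that their density ratio is sub-Gaussian at the true parameter. For a change in $s$ edges, the best previous bound under density ratio assumptions is $O(s\log p)$ samples from each model. We show that, at any small fixed accuracy in Frobenius norm, the optimal number is $\Theta(\sqrt s\,\log(ep/\sqrt s))$. We also determine the dependence on the accuracy $\epsilon$ up to powers of $\log(1/\epsilon)$. At fixed accuracy, a change at $h$ perturbed nodes needs $\Theta(h\log(ep/h))$ samples, although it has order $hp$ parameters. A change inside $N_G$ known disjoint blocks of $b$ nodes needs $\Theta(b+\log N_G)$ samples, however many blocks change. Our estimator uses exhaustive search. For $p\ge 2s$, statistical query algorithms with polynomially many queries need sample parameter $\Omega(s)$.

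## 1 Introduction

Learning the graph of an Ising model from samples is by now well understood when the graph is sparse. In many applications, however, the graph may be dense, and the question is how it differs between two conditions.

Here we are given $n_1$ and $n_2$ samples from Ising models with parameters $\theta_1^*$ and $\theta_2^*$, and we wish to estimate $\delta^*=\theta_1^*-\theta_2^*$ in Frobenius norm. Direct estimators fit the density ratio $r=P_{\theta_1^*}/P_{\theta_2^*}$ and avoid learning either model. Their analyses use two kinds of hypotheses. The first is a structure on $\delta^*$, such as sparsity. The second is a tail condition on $r$, which serves to prove concentration. We ask how far the resulting sample sizes can be lowered. The answer is governed by the fact that the tail condition is itself a strong structural constraint.

**Related Work:** Liu et al. [15] introduced the smooth, that is, sub-Gaussian, density ratio assumption. They proved support recovery for $s$ changed edges with $n_1$ of order $s^2\log p$ and $n_2$ of order $n_1^2$. Fazayeli and Banerjee [10] gave bounds in terms of Gaussian widths for sparse, block sparse and node-perturbed changes. In the sparse case they obtain error $\sqrt{s\log p/\min(n_1,n_2)}$. Kim et al. [13] developed inference when the ratio is bounded above and below. Gangrade et al. [12] proved lower bounds for detecting and locating changes in bounded-degree models, including badly conditioned ones. These works do not determine the optimal sample size under a density ratio assumption.

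The closest idea is due to Eskenazis and Ivanisvili [8] and Eskenazis et al. [9]: low-degree polynomials on the cube that are bounded *on both sides* have entropy $O(\log p)$ at any fixed scale. The smooth density ratio assumption controls only the upper tail of $\log r$, and does so under an unknown dependent measure. This changes both the answer and the proof. Our simplest hard instances are Ising versions of those for sparse PCA, whose statistical rate [17] and conjectured computational gap, including for negative spikes [5], are well studied.

**Our Contributions:** Suppose that both models are well conditioned (Definition 1) and that the ratio is sub-Gaussian at the true parameter. At any small fixed accuracy, we prove the following matching upper and lower bounds.

| Change | Order of the number of parameters | Optimal order of $\min(n_1,n_2)$ |
|---|---|---|
| $s$ edges | $s$ | $\sqrt s\,\log(ep/\sqrt s)$ |
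| $h$ perturbed nodes | $hp$ | $h\log(ep/h)$ |
| $s_G$ of $N_G$ disjoint blocks of $b$ nodes | $s_Gb^2$ | $b+\log N_G$ |
| arbitrary | $p^2$ | $p$ |

For sparse changes we treat every small accuracy $\epsilon$. Up to logarithmic factors, the sample complexity is $\min(\sqrt s/\epsilon^4,\ s/\epsilon^2)$. Thus the rate of [10] is optimal, up to logarithms, only when $\epsilon\lesssim s^{-1/4}$.

The upper bounds use conditioning assumptions that differ from those of [10], and an estimator that is not efficient. When $p\ge2s$, we show that statistical query algorithms with polynomially many queries cannot improve the linear dependence on $s$.

Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. The remaining proofs are in the Appendix.

## 2 Direct Change Estimation over a Net

### 2.1 Ising Model

Let $p\ge2$, and let $\mathbb S$ be the space of symmetric $p\times p$ matrices with zero diagonal. For $\theta\in\mathbb S$ and $T(x)=xx^\top$, set
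$$P_\theta(x)\propto \exp\langle\theta,T(x)\rangle=\exp(x^\top\theta x),\qquad x\in\{-1,1\}^p .$$
The uniform distribution is $U=P_0$. We observe independent samples $x^j_1,\dots,x^j_{n_j}$ from $P_{\theta_j^*}$, for $j=1,2$, and write $\mathbb E_j$ for expectation under $P_{\theta^*_j}$.

### 2.2 Loss Function

Let $n=\min(n_1,n_2)$ and $Z_i=T(x_i^1)-T(x_i^2)$. Let $\phi(t)=1/(1+e^{-t})$. Given a finite set $\mathcal N\subset\mathbb S$, the estimator is
$$\hat\delta\in\operatorname*{argmin}_{u\in\mathcal N}\ -\frac1n\sum_{i=1}^n\log\phi(\langle u,Z_i\rangle).\tag{1}$$
This is a pairwise conditional likelihood [14], and it involves neither partition function. The main task is to show that $\mathcal N$ can be small.

### 2.3 Structure of the Change

We consider the three kinds of structure studied in [10]. Each defines a set $\mathcal S\subset\mathbb S$.

**Sparse:** At most $s$ edges change, where $1\le s\le\binom p2$. We write $\Lambda=\log(ep/\sqrt s)$.

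**Node perturbation:** Every changed edge touches an unknown set of $h$ nodes, where $1\le h<p$.

**Block sparse:** The nodes are partitioned into $N_G$ known blocks of size $b\ge2$. Each changed edge lies within a block, and at most $s_G\ge1$ blocks contain such edges.

## 3 Statistical Recovery under a Smooth Density Ratio

### 3.1 Background and Assumption

Fix $K,M\ge3$. The letters $c,C$ denote positive constants that depend only on $K$ and $M$.

**Definition 1.** A parameter $\theta$ is *$K$-regular* if $\|\theta\|_{op}\le K$ and
$$K^{-1}\|u\|_F^2\le \operatorname{Var}_\theta(X^\top uX)\le K\|u\|_F^2\qquad\text{for all }u\in\mathbb S.$$

**Remark 1.** Regular models may be dense. Every $\theta$ with $\|\theta\|_{op}\le1/8$ is $K$-regular for an absolute constant $K$ (Appendix A).

**Smooth Density Ratio Assumption:** The ratio $r=P_{\theta_1^*}/P_{\theta_2^*}$ satisfies
$$\mathbb E_2\exp\big(r(X)^2/M^2\big)\le2.\tag{2}$$

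We call $(\theta_1^*,\theta_2^*)$ *admissible* if both parameters are $K$-regular and (2) holds. Any ratio bounded above by $2$ satisfies (2).

In [10, 15], sub-Gaussianity is assumed for all parameters in a ball around $\delta^*$. Our upper bounds apply to that stronger condition as well. We define the minimax problem through (2), because the stronger condition allows only vanishing changes.

**Lemma 1.** *Suppose an admissible pair satisfies (2) with $r$ replaced by $P_{\theta_1^*+u}/P_{\theta_2^*}$, for every $u\in\mathbb S$ with $\|u\|_F\le\|\delta^*\|_F$. Then $\|\delta^*\|_F\le C(\log p)/p$.*

**Sample Complexity:** Let $n^*(\epsilon)$ be the least $n$ with the following property. Some estimator, given $n_1=n_2=n$ samples, achieves $\|\hat\delta-\delta^*\|_F\le\epsilon$ with probability at least $2/3$ on every admissible pair with $\delta^*\in\mathcal S$.

**Entropy:** We write $\mathcal H(\mathcal D,\eta)$ for the logarithm of the least number of Frobenius balls of radius $\eta$ that cover $\mathcal D$.

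### 3.2 Bounds on the Change

We first remove the unknown baseline from the problem.

**Definition 2.** A matrix $A\in\mathbb S$ is *$B$-smooth* if $\|A\|_F\le B$ and, for every distribution $Q$ on the cube,
$$\mathbb E_Q[X^\top AX]\le B+\tfrac12\log\big(1+KL(Q\|U)\big).\tag{3}$$

**Lemma 2.** *There is $B=B(K,M)$ with the following property. Let $\mathcal D$ be the set of changes in $\mathcal S$ that arise from admissible pairs, and let $\mathcal A$ be the set of $B$-smooth matrices in $\mathcal S$. For $\eta\le1/3$ and $l=\lceil C\log(1/\eta)\rceil$,*
$$\mathcal H(\mathcal D,\eta)\le l\,\mathcal H\big(\mathcal A,\eta/(4\sqrt l)\big).$$

We fix this $B$ from now on. The next result says that a smooth matrix has nearly low rank, and is negative semidefinite up to a small diagonal correction. Neither bound depends on $p$.

**Theorem 1.** *Let $A$ be $B$-smooth, with singular values $\sigma_1\ge\sigma_2\ge\cdots$.*

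*(i) For every $j\ge1$, we have $\sigma_1+\dots+\sigma_j\le C\log(2j)$.*

*(ii) For every $m\ge3$, there is a diagonal $D\succeq0$ such that, with $L=C\log^2m$,*
$$\operatorname{tr}D\le L\qquad\text{and}\qquad A\preceq D+(L/m)I.$$

### 3.3 Covering Numbers

Low rank and sparsity alone give no improvement, since a star with $s$ leaves has rank two and $s$ free parameters. Part (ii) rules out such stars at any fixed scale. It forces an $s$-sparse change to concentrate on $O(\sqrt s)$ nodes.

**Theorem 2.** *For every integer $m\ge3$, the entropy $\mathcal H(\mathcal A,\ C m^{-1/2}\log^3m)$ is at most*

*(a) $C\big[\min(m\sqrt s,s)\log^2m+\min(\sqrt{sm},s)\,\Lambda\big]$ for sparse changes;*

*(b) $C(h+m)\big[\log(ep/h)+m\log m\big]$ for node perturbations;*

*(c) $Cm\big[\log N_G+mb\log m\big]$ for block sparse changes.*

### 3.4 Statistical Recovery

**Lemma 3.** *Consider an admissible pair, and suppose $\mathcal N$ contains a point within $\eta$ of $\delta^*$. With probability at least $2/3$, the estimator (1) satisfies*
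$$\min\big(\|\hat\delta-\delta^*\|_F^2,1\big)\le C\Big(\eta^2+\frac{\log(6|\mathcal N|)}n\Big).$$

We can now state the main results. In both, $\epsilon_0>0$ is an absolute constant.

**Theorem 3.** *Consider admissible pairs with $s$-sparse change, and put*
$$d_s(\epsilon)=\min\Big(\frac{\sqrt s}{\epsilon^2},s\Big)+\min\Big(\frac{\sqrt s}{\epsilon},s\Big)\log\frac{ep}{\sqrt s}.$$
*For all $1\le s\le\binom p2$ and $0<\epsilon\le\epsilon_0$,*
$$\frac{c}{\log(1/\epsilon)}\cdot\frac{d_s(\epsilon)}{\epsilon^2}\ \le\ n^*(\epsilon)\ \le\ C\log^{10}(1/\epsilon)\cdot\frac{d_s(\epsilon)}{\epsilon^2}.$$

**Theorem 4.** *Fix $0<\epsilon\le\epsilon_0$. Over admissible pairs, and up to factors depending only on $\epsilon,K,M$,*
$$n^*(\epsilon)\asymp\begin{cases}\sqrt s\,\log(ep/\sqrt s)&\text{for sparse changes},\\ h\log(ep/h)&\text{for node perturbations},\\ b+\log N_G&\text{for block sparse changes}.\end{cases}$$

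*The lower bounds of Theorems 3 and 4 apply to each of $n_1$ and $n_2$ separately. They hold even if $r\le2$ and the other model is known to be uniform.*

*Proof of Theorems 3 and 4:* Let $\mathcal N$ be a minimal $c\epsilon$-cover of $\mathcal D$, projected onto $\mathbb S$. Lemmas 2 and 3 give
$$n^*(\epsilon)\le C\epsilon^{-2}\big(1+l\,\mathcal H(\mathcal A,c\epsilon/\sqrt l)\big),\qquad l\le C\log(1/\epsilon).$$
Apply Theorem 2 with $m=\lceil C\epsilon^{-2}\log^7(1/\epsilon)\rceil$. This proves all the upper bounds. The lower bounds are proved in Appendix D. ∎

**Remark 2.** The gain is due to (2). Without it, regular pairs with $s$-sparse change need $\Omega(s\Lambda)$ samples (Appendix D). If instead $r$ is bounded above and below by positive constants, then $x^\top\delta^*x$ is a bounded polynomial. For regular pairs, Lemma 3 and the entropy bound of [9] then show that $O_\epsilon(\log p)$ samples suffice, with no structure at all.

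### 3.5 Statistical Query Algorithms

The oracle $\mathrm{VSTAT}(n)$ of [11] models the estimation of means from $n$ samples. Given a query $\psi:\{-1,1\}^p\to[0,1]$ with mean $\pi$, it may return any number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi$.

**Theorem 5.** *Let $s\ge4$, $p\ge2s$ and $k=\lfloor\sqrt s\rfloor$. Let $\ell\ge1$ be an integer, and let $1\le n\le k^2/(4\ell^2)$. Suppose an algorithm accesses each model through $\mathrm{VSTAT}(n)$, and has error at most $\epsilon_0$ with probability at least $2/3$ on every admissible pair with $s$-sparse change. Then it makes at least $\frac13(p/2k)^{\ell-1}$ queries.*

Since $p/2k\ge\sqrt{p/2}$, an algorithm with $p^{O(1)}$ queries needs $n=\Omega(s)$.

## 4 Conclusion

For well-conditioned models with a smooth density ratio, the sample size $s\log p$ can be lowered to $\sqrt s\log(ep/\sqrt s)$ at fixed accuracy, and no further. For each of the three structures, the hardest change at fixed accuracy is a single signed clique.

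Three questions remain open. We have not found the exact power of $\log(1/\epsilon)$ in Theorem 3. We do not know whether the operator norm bound in Definition 1 can be removed. Finally, Theorem 5 covers statistical query algorithms, and not all polynomial-time algorithms.

# Appendix

## A Background and Preliminaries

We use three standard facts.

**(F1)** [16] A polynomial $q$ of degree at most two in uniform spins satisfies $\|q\|_{L_t}\le(t-1)\|q\|_{L_2}$ for $t\ge2$. Also, $\operatorname{Var}_U(X^\top uX)=2\|u\|_F^2$ for $u\in\mathbb S$.

**(F2)** [6] The $k\times k$ matrices of rank at most $j$ and Frobenius norm at most $R$ have entropy at most $Ckj\log(2+R/\eta)$ at radius $\eta$.

**(F3)** (Fano's inequality) Suppose every $\epsilon$-ball has prior mass at most $\pi<1$. Let $I$ be the mutual information between the parameter and the data. Then any estimator has error at most $\epsilon$ with probability at most $(I+\log2)/\log(1/\pi)$.

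**Lemma 4.** *For an admissible pair, let $f=\log r$ and $Z=Z_1$. Then $\|\delta^*\|_F\le C$, $\mathbb E_2f^2\le C$, and $\mathbb E\langle u,Z\rangle^2\le C\|u\|_F^2$ for all $u\in\mathbb S$.*

*Proof:* By (2), $\mathbb E_2r^2\le M^2$. Since $f(x)-x^\top\delta^*x$ is constant,
$$K^{-1}\|\delta^*\|_F^2\le\operatorname{Var}_1f\le\mathbb E_2[r\log^2r]\le1+M^2.$$
Next,
$$|\mathbb E\langle u,Z\rangle|=|\operatorname{Cov}_2(r,X^\top uX)|\le M\sqrt K\|u\|_F.\tag{4}$$
Together with $\operatorname{Var}\langle u,Z\rangle\le2K\|u\|_F^2$, this gives the last claim. Finally, $\mathbb E_2f\le0\le\mathbb E_1f$, so (4) with $u=\delta^*$ bounds $|\mathbb E_2f|$. Regularity bounds $\operatorname{Var}_2f$. ∎

**Lemma 5.** *A $K$-regular model is a mixture of uniform distributions on subcubes. The random set $F$ of free coordinates satisfies $\Pr(i,j\in F)\ge\kappa$ for all $i\ne j$, where $\kappa=\kappa(K)>0$.*

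*Proof:* We first bound the local field $y_i=(\theta X)_i$. Let $\mu=\mathbb E[X_iy_i]$. Regularity gives $\operatorname{Var}(X_iy_i)\le K^3$. For $j\ne i$, the variable
$$X_jy_i-\mu X_iX_j=X_iX_j(X_iy_i-\mu)$$
therefore has second moment at most $K^3$. It is a constant plus a form $X^\top uX$ with $u_{ij}=-\mu/2$. The lower variance bound gives $\mu^2\le2K^4$. Hence $\mathbb Ey_i^2\le C$.

Now apply the Hubbard–Stratonovich transform, as in [3]. Put $J=2\theta+2KI\succeq0$ and $Y=J^{1/2}X+g$, with $g$ an independent standard Gaussian vector. Let $\xi=J^{1/2}Y$. By Bayes' rule, given $Y$ the spins are independent with means $\tanh\xi_i$. Since $\mathbb E\xi_i^2\le C$, there is a constant $R$ with $\Pr(|\xi_i|>R)\le1/4$ for every $i$.

Put $\alpha=1-\tanh R$. A spin with $|\xi_i|\le R$ can be generated as follows. With probability $\alpha$ it is declared free and drawn uniformly. Otherwise it is drawn with mean $\tanh(\xi_i)/(1-\alpha)$. Spins with $|\xi_i|>R$ are never free. Conditioning on the free set and the remaining spins proves the lemma with $\kappa=\alpha^2/2$. ∎

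*Proof of Remark 1:* For $\|\theta\|_{op}\le1/8$, the Poincaré inequality of [18] gives $\operatorname{Var}q\le2\sum_i\mathbb E\operatorname{Var}(q\mid X_{-i})$ for every function $q$. Hence $\mathbb E\langle a,X\rangle^2\le2\|a\|^2$, and then $\operatorname{Var}(X^\top uX)\le8\,\mathbb E\|uX\|^2\le16\|u\|_F^2$. The local fields have bounded second moments, so the construction in Lemma 5 applies. It yields $\operatorname{Var}(X^\top uX)\ge2\,\mathbb E\|u_{FF}\|_F^2\ge2\kappa\|u\|_F^2$. ∎

*Proof of Lemma 1:* Let $v=\delta^*+u$ and $r_v=P_{\theta_2^*+v}/P_{\theta^*_2}$. As in (4), $\mathbb E_2\log r_v\ge-M\sqrt K\|v\|_F\ge-C$. Every configuration has probability at least $2^{-p}e^{-2Kp}$, so (2) gives $r_v(x)^2\le Cp$. With $\xi(x)=T(x)-\mathbb E_2T$, it follows that $\langle v,\xi(x)\rangle\le C\log p$ for every $x$.

Choose $u=\|\delta^*\|_F\,\xi(x)/\|\xi(x)\|_F$ and average over $x$. This gives $\|\delta^*\|_F\,\mathbb E_2\|\xi\|_F\le C\log p$. Finally, $\mathbb E_2\|\xi\|_F^2\ge p(p-1)/(2K)$ and $\|\xi\|_F\le2p$, so $\mathbb E_2\|\xi\|_F\ge cp$. ∎

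*Proof of Lemma 3:* We use the likelihood argument of Barron and Cover [2]. Swapping the two samples in a pair shows that $\Pr(Z=z)=e^{\langle\delta^*,z\rangle}\Pr(Z=-z)$. Thus, for $z\ne0$ and given $Z\in\{z,-z\}$, the value $z$ has probability $\phi(\langle\delta^*,z\rangle)$. Conditionally, $\rho_u=\phi(\langle u,Z\rangle)/\phi(\langle\delta^*,Z\rangle)$ is a Bernoulli likelihood ratio. Therefore $\mathbb E\rho_u=1$ and
$$-\mathbb E\log\rho_u\le\tfrac18\mathbb E\langle u-\delta^*,Z\rangle^2,\qquad 1-\mathbb E\sqrt{\rho_u}\ge\tfrac12\mathbb E\big(\phi(\langle u,Z\rangle)-\phi(\langle\delta^*,Z\rangle)\big)^2.\tag{5}$$

Let $v=u-\delta^*$, and apply Lemma 5 to the second sample. With probability at least $\kappa/2$, we have $\|v_{FF}\|_F^2\ge\kappa\|v\|_F^2/2$. Given the first sample and the subcube, $\langle v,Z\rangle$ has degree at most two in uniform spins, and its second moment is at least $2\|v_{FF}\|_F^2$. By (F1) and the Paley–Zygmund inequality,
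$$\Pr\big(|\langle v,Z\rangle|\ge\sqrt{\kappa/2}\,\|v\|_F\big)\ge\kappa/648.$$
By Lemma 4 and Markov's inequality, at least half of this probability remains if we also require $|\langle\delta^*,Z\rangle|\le C$. Hence
$$1-\mathbb E\sqrt{\rho_u}\ge c\min(\|u-\delta^*\|_F^2,1).$$

Let $Y_u$ be the sum of $\log\rho_u$ over the $n$ pairs. Markov's inequality and a union bound show that, with probability at least $5/6$,
$$\tfrac12Y_u\le-cn\min(\|u-\delta^*\|_F^2,1)+\log(6|\mathcal N|)\qquad\text{for all }u\in\mathcal N.$$
Let $u_0\in\mathcal N$ be within $\eta$ of $\delta^*$. We have $\mathbb E(Y_{u_0})_+\le\mathbb Ee^{Y_{u_0}}=1$, so (5) and Lemma 4 give $\mathbb E(Y_{u_0})_-\le1+Cn\eta^2$. Thus $Y_{u_0}\ge-6(1+Cn\eta^2)$ with probability at least $5/6$. Since $Y_{\hat\delta}\ge Y_{u_0}$, the claim follows. ∎

## B Bounds on the Change

*Proof of Lemma 2:* Draw a subcube $\mathcal C$ from the mixture that Lemma 5 gives for $\theta_2^*$. Let $f_0=\mathbb E_2[f\mid\mathcal C]$. Call $\mathcal C$ *good* if
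$$\mathbb E_2\big[e^{r^2/M^2}\mid\mathcal C\big]\le8/\kappa\qquad\text{and}\qquad f_0\ge-C.$$
By (2), Lemma 4 and Markov's inequality, $\mathcal C$ is good with probability at least $1-\kappa/2$. Let $A=\delta^*_{FF}$, padded with zeros, if $\mathcal C$ is good. Let $A=0$ otherwise. In both cases $A\in\mathcal S$.

On a good subcube, the average of $f$ at $x_F$ and $-x_F$ is $f_0+x^\top Ax$. The function $y\mapsto\exp(e^{2y}/M^2)$ is convex, so
$$\mathbb E_U\exp\big(M^{-2}e^{2(f_0+X^\top AX)}\big)\le8/\kappa.$$
Jensen's inequality and the Donsker–Varadhan inequality now give, for every $Q$,
$$M^{-2}\exp\big(2f_0+2\mathbb E_Q[X^\top AX]\big)\le KL(Q\|U)+\log(8/\kappa).$$
Also $\|A\|_F\le\|\delta^*\|_F\le C$. Hence $A\in\mathcal A$ for a suitable $B$.

Each entry $A_{ij}$ lies in $\{0,\delta^*_{ij}\}$, and it equals $\delta_{ij}^*$ with probability at least $\kappa/2$. Take independent copies $A^1,\dots,A^l$, and combine them entrywise by
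$$\Phi(z_1,\dots,z_l)=\max_t(z_t)_+-\max_t(z_t)_-.$$
Then
$$\mathbb E\|\delta^*-\Phi(A^1,\dots,A^l)\|_F^2\le(1-\kappa/2)^l\|\delta^*\|_F^2\le\eta^2/4,$$
so some realization has error at most $\eta/2$. The map $\Phi$ is 2-Lipschitz in Euclidean norm. Replacing each $A^t$ by a point of an $\eta/(4\sqrt l)$-cover of $\mathcal A$ therefore adds at most $\eta/2$. ∎

*Proof of Theorem 1:* Each part applies (3) to a suitable $Q$. We use that a spin with mean $v$ has divergence at most $v^2$ from a uniform spin.

**i. Singular values:** Let $\|\cdot\|_{(j)}$ be the sum of the $j$ largest singular values, which is a norm. For a uniformly random set $S$ of nodes, the padded block $A_{S^cS}$ has mean $A/4$. So there are a set $S$ and an $S^c\times S$ matrix $O$, with $\|O\|_{op}\le1$ and rank at most $j$, such that
$$\langle A_{S^cS},O\rangle\ge\tfrac14\|A\|_{(j)}.$$

We use Riesz products, as in Blei's approach to Grothendieck's inequality [4]. Under $Q$, let $X_S$ be uniform. Given $X_S$, let the spins $i\in S^c$ be independent with means
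$$v_i=\tfrac12\operatorname{Im}\prod_{t\in S}\Big(1+\tfrac{\sqrt{-1}}2O_{it}X_t\Big).$$
This is valid because $|v_i|\le\frac12e^{1/8}<1$. For $R\subseteq S$, let $o_R=(\prod_{t\in R}O_{it})_{i\in S^c}$. Expanding the product gives $\mathbb E[v_iX_t]=O_{it}/4$ and
$$\Gamma:=\mathbb E[vv^\top]=\frac14\sum_{|R|\text{ odd}}4^{-|R|}o_Ro_R^\top\preceq\frac14\sum_{k\text{ odd}}\frac{(OO^\top)^{\circ k}}{4^kk!},$$
where $\circ k$ denotes the entrywise power. By Schur's inequality for entrywise products, each $(OO^\top)^{\circ k}$ has operator norm at most $1$. Its trace is at most $j$. Since $\frac14\sinh\frac14<\frac1{15}$, we get $\|\Gamma\|_{op}\le1/15$ and $\operatorname{tr}\Gamma\le j/15$.

Von Neumann's trace inequality now gives
$$\mathbb E_Q[X^\top AX]=\tfrac12\langle A_{S^cS},O\rangle+\langle A_{S^cS^c},\Gamma\rangle\ge\big(\tfrac18-\tfrac1{15}\big)\|A\|_{(j)}.$$
By the chain rule, $KL(Q\|U)\le\operatorname{tr}\Gamma\le j$. So (3) proves (i).

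**ii. Diagonal domination:** We use truncated Gaussian rounding [7], with a trace constraint that removes the dependence on $p$. Let $\Gamma\succeq0$ satisfy $\Gamma_{ii}\le1$ and $\operatorname{tr}\Gamma\le m$. Draw $g\sim N(0,\Gamma)$, and put $\tau^2=8\log m$ and $v_i=g_i\mathbf 1\{|g_i|\le\tau\}$. By Cauchy–Schwarz and the Gaussian tail bound,
$$\mathbb E\|g-v\|^2\le m\sqrt{6e^{-\tau^2/2}}\le3/m,\qquad \mathbb E\|g+v\|^2\le4m.$$
Hence $|\langle A,\Gamma\rangle-\mathbb E[v^\top Av]|\le4B$.

Given $g$, let $Q$ draw independent spins with means $v_i/\tau$. Then $KL(Q\|U)\le m$ by convexity, and $\mathbb E_Q[X^\top AX]=\mathbb E[v^\top Av]/\tau^2$. So (3) gives $\langle A,\Gamma\rangle\le L$ for every such $\Gamma$.

This semidefinite program is strictly feasible. By duality, there are a diagonal $D\succeq0$ and $\lambda\ge0$ with $A\preceq D+\lambda I$ and $\operatorname{tr}D+m\lambda\le L$. ∎

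## C Covering Numbers

Fix $A\in\mathcal A$ and $m\ge3$. Let $A_j$ keep the $j$ eigenvalues of $A$ that are largest in absolute value. Theorem 1(i) gives $\sigma_j\le C\log(2j)/j$. After enlarging the constant in $L=C\log^2m$, we have
$$\|A_{m^2}\|_*\le L,\qquad\sigma_{m+1}\le\frac Lm,\qquad\|A-A_m\|_F\le\frac L{\sqrt m},\qquad\|A-A_{m^2}\|_F\le\frac Lm,\tag{6}$$
where $\|\cdot\|_*$ is the nuclear norm. With $D$ from Theorem 1(ii), put $\bar D=D+(L/m)I$ and $W=\bar D-A\succeq0$.

**Lemma 6.** *Let $\Pi$ be the orthogonal projection onto a subspace $V$, and let $\omega\ge L/m$. Suppose $z^\top Wz\le\omega$ and $z^\top\bar Dz\le\omega$ for all unit vectors $z\perp V$. Then $\|A-\Pi A\Pi\|_F\le10\sqrt{L\omega}$.*

*Proof:* Let $\Pi_m$ project onto the range of $A_m$, and let $\Pi^\perp=I-\Pi$. For $Y\in\{\bar D,W\}$, we have $\operatorname{tr}(\Pi_mY)\le3L$, and so
$$\|\Pi_mY\Pi^\perp\|_F\le\|\Pi_mY^{1/2}\|_F\,\|Y^{1/2}\Pi^\perp\|_{op}\le\sqrt{3L\omega}.$$
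Thus $\|A\Pi^\perp\|_F\le2\sqrt{3L\omega}+L/\sqrt m\le5\sqrt{L\omega}$. Finally, $A-\Pi A\Pi=A\Pi^\perp+\Pi^\perp A\Pi$. ∎

*Proof of Theorem 2(b):* Let $I$ consist of the perturbed nodes and the nodes with $D_{ii}>L/m$, so $|I|\le h+m$. Since $A_{I^cI^c}=0$, Lemma 6 applies with $V=\mathbb R^I$ and $\omega=2L/m$. Hence $A$ is within $CL/\sqrt m$ of $(A_m)_{II}$, which has rank at most $m$. Count the sets $I$ and apply (F2). ∎

*Proof of Theorem 2(c):* The matrix $A$ is block diagonal, so $A_m$ can be chosen with support in at most $m$ blocks. Count these blocks and apply (F2) on their union. ∎

*Proof of Theorem 2(a):* If $m\ge s$, choose the support and discretize the entries. This costs entropy $C(s\Lambda+s\log m)$. Assume from now on that $m<s$.

**i. Ordering the nodes:** Let $A'=A_{m^2}$. Its spectral decomposition gives vectors $a_i,a_i'$ with
$$A'_{ij}=\langle a_i,a'_j\rangle,\qquad\|a_i\|=\|a'_i\|,\qquad\sum_i\|a_i\|^2\le L.$$
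Let $\deg(i)$ be the degree of $i$ in the support of $A$. Order the nodes by decreasing value of $(\|a_i\|^2+D_{ii})/L+\deg(i)/(2s)$. These values sum to at most $3$, so
$$\|a_i\|^2\le3L/i,\qquad D_{ii}\le3L/i,\qquad\deg(i)\le6s/i.\tag{7}$$

Let $k\ge\sqrt{sm}$. The restriction of $A'$ to the support of $A$ is within $L/m$ of $A$ in Frobenius norm. On the nodes $i>k$, its absolute row sums are at most $(6s/k)(3L/k)\le18L/m$. Since $k\ge m$, every unit vector $z$ supported on these nodes satisfies
$$z^\top\bar Dz\le4L/m,\qquad z^\top Wz\le23L/m.\tag{8}$$

**ii. The case $\sqrt s<m<s$:** Let $I$ be the first $\min(p,\lceil\sqrt{sm}\rceil)$ nodes. By (8) and Lemma 6, $\|A-A_{II}\|_F\le CL/\sqrt m$. Choosing $I$ costs entropy $C\sqrt{sm}\,\Lambda$. There are at most $4sm$ pairs in $I$, so choosing the support and discretizing the entries costs $Cs\log m$.

**iii. The case $m\le\sqrt s$, diagonal blocks:** Put $k_t=2^t\lceil\sqrt s\rceil$, and let $t_*$ be the least integer with $2^{t_*}\ge\sqrt m$. Let $I_0$ be the first $k_0$ nodes. For $1\le t\le t_*$, let $I_t$ be the nodes with $k_{t-1}<i\le k_t$.

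Fix $t\ge1$, and write $H=A_{I_tI_t}$ and $k=k_{t-1}$. Then $|I_t|\le k$ and $\sqrt s\le k\le2\sqrt{sm}$. We approximate $H$ in operator norm. The first step compresses inner products by a random projection, as in [1], and the second uses thresholding to exploit sparsity. Put
$$\nu=\lceil m\sqrt s/k\rceil,\qquad\zeta=\frac L{k\sqrt\nu}.$$
Then $\nu\le m$, $k\nu\le3m\sqrt s$ and $\sqrt s\,\zeta\le L\sqrt\nu/m$.

With independent standard Gaussian vectors $g_1,\dots,g_\nu$, define a matrix of rank at most $\nu$ by
$$R_{ij}=\frac1\nu\sum_{q=1}^\nu\langle g_q,a_i\rangle\langle g_q,a'_j\rangle=A'_{ij}+e_{ij},\qquad i,j\in I_t.$$
By (7) and Bernstein's inequality, $\Pr(|e_{ij}|>y\zeta)\le Ce^{-cy}$ for all $y\ge0$. For $\tau=C\zeta\log m$ with a large constant, this gives $\mathbb E(|e_{ij}|-\tau)_+^2\le C\zeta^2/m$. Since $k^2\le4sm$, we may fix a realization with
$$\sum_{i,j}(|e_{ij}|-\tau)_+^2\le Cs\zeta^2.$$

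Apply $S_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$ entrywise. Then
$$|S_\tau(R_{ij})-H_{ij}|\le|A'_{ij}-H_{ij}|+(|e_{ij}|-\tau)_++2\tau\mathbf 1\{H_{ij}\ne0\}.$$
As $H$ has at most $2s$ nonzero entries, (6) gives
$$\|H-S_\tau(R)\|_F\le CL\sqrt\nu\,(\log m)/m.$$
Let $R'$ be the best rank-$\nu$ approximation of $H-S_\tau(R)$. The $(\nu+1)$-st singular value of a matrix is at most its Frobenius norm divided by $\sqrt\nu$. Hence
$$\|H-S_\tau(R)-R'\|_{op}\le CL(\log m)/m.$$

Both $R$ and $R'$ have rank at most $\nu$ and Frobenius norm at most $CL\log m$. Round them to a fixed $1/m$-cover from (F2), and symmetrize the resulting matrix $S_\tau(R)+R'$. Since $S_\tau$ is 1-Lipschitz, we obtain a symmetric $\hat H$ with
$$\|H-\hat H\|_{op}\le CL(\log m)/m.$$
Given $I_t$, the matrix $\hat H$ belongs to a fixed list of size $\exp(Cm\sqrt s\log m)$.

Let $V_t\subseteq\mathbb R^{I_t}$ be spanned by the $m$ eigenvectors of $\hat H$ with largest absolute eigenvalues, or by all of them if $|I_t|<m$. We have $\sigma_{m+1}(H)\le\sigma_{m+1}(A)\le L/m$. By Weyl's inequality, $|z^\top Az|\le CL(\log m)/m$ for unit vectors $z\in\mathbb R^{I_t}$ orthogonal to $V_t$. By (7) and $m\le\sqrt s$, such vectors also satisfy $z^\top\bar Dz\le4L/m$.

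**iv. The case $m\le\sqrt s$, combining the blocks:** Let $V=\mathbb R^{I_0}\oplus V_1\oplus\dots\oplus V_{t_*}$, with projection $\Pi$. A unit vector $z\perp V$ is a sum of $t_*+1$ orthogonal pieces $z_t$. Of these, $t_*$ are controlled by step iii, and the last by (8). Since $W\succeq0$,
$$z^\top Wz\le(t_*+1)\sum_tz_t^\top Wz_t\le CL(\log^2m)/m.$$
The same bound holds for $\bar D$. Lemma 6 and (6) give
$$\|A-\Pi A_m\Pi\|_F\le Cm^{-1/2}\log^3m.$$

It remains to count the choices. The sets $I_t$ contain at most $4\sqrt{sm}$ nodes in total, so choosing them costs entropy $C\sqrt{sm}(\Lambda+\log m)$. The matrices $\hat H$ determine $V$ and cost $Cm\sqrt s\log^2m$ in total. Finally, $\dim V\le C\sqrt s\log m$ and $\Pi A_m\Pi$ has rank at most $m$. By (F2), discretizing it costs $Cm\sqrt s\log^2m$. ∎

## D Lower Bounds

Let $\beta>0$ be a small absolute constant, and set $\epsilon_0=\beta/8$.

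**Lemma 7.** *If $\theta\in\mathbb S$ and $\|\theta\|_F\le\beta$, then $\theta$ is 3-regular and $KL(P_\theta\|U)\le C\|\theta\|_F^2$. Moreover, suppose*
$$\delta=-\beta(Y-\operatorname{diag}Y),\qquad Y\succeq0,\quad\operatorname{tr}Y\le1.\tag{9}$$
*Then both $(\delta,0)$ and $(0,-\delta)$ are admissible, with $r\le2$.*

*Proof:* Expanding the exponential and using (F1) gives $\|e^{X^\top\theta X}-1\|_{L_2(U)}\le C\|\theta\|_F$. So $\|P_\theta/U-1\|_{L_2(U)}\le C\|\theta\|_F$, which bounds the divergence. For any polynomial $q$ of degree at most two, Cauchy–Schwarz and (F1) give
$$|\mathbb E_\theta q^2-\mathbb E_Uq^2|\le9C\beta\,\mathbb E_Uq^2\le\tfrac12\mathbb E_Uq^2.$$
Minimizing over the constant term of $q$ proves regularity.

Under (9), we have $\|\delta\|_F\le\beta$ and $x^\top\delta x\le\beta$. The two density ratios are $e^{x^\top\delta x}/\mathbb E_Ue^{X^\top\delta X}$ and $e^{x^\top\delta x}\,\mathbb E_Ue^{-X^\top\delta X}$. Both are at most $2$ for small $\beta$. ∎

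The matrices (9) are closed under multiplication by $t\in[0,1]$. Write $d_H$ for Hamming distance.

**Lemma 8.** *Let $N\ge2$ and $\rho\ge5\epsilon$. Suppose the matrices $\delta_z\in\mathbb S$, $z\in[N]^a$, satisfy $\|\delta_z\|_F\le\beta$ and*
$$\|\delta_z-\delta_{z'}\|_F^2\ge\rho^2d_H(z,z')/a,\qquad N^{-a}\sum_z\|\delta_z\|_F^2\le2\rho^2.$$
*If an estimator has error at most $\epsilon$ with probability at least $2/3$ on all pairs $(t\delta_z,0)$ with $t\in[0,1]$, then $1+n_1\epsilon^2\ge ca\log N$. The pairs $(0,-t\delta_z)$ give the same bound for $n_2$.*

*Proof:* Rescale so that $\rho=5\epsilon$, and draw $z$ uniformly. Two matrices in one $\epsilon$-ball have $d_H\le a/4$. So each ball has mass at most $\Pr(\mathrm{Bin}(a,1/N)\ge3a/4)\le N^{-ca}$. Only one of the two samples depends on $z$. By Lemma 7, the mutual information is at most $Cn_1\epsilon^2$, or $Cn_2\epsilon^2$ for the second family. Apply (F3). ∎

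*Proof of the lower bounds in Theorems 3 and 4:* A single edge of weight $\pm\epsilon$ has the form (9), and the two choices are more than $2\epsilon$ apart. Lemma 7 and Pinsker's inequality show that distinguishing them requires $n_j\epsilon^2\ge c$, for $j=1,2$. The conclusion of Lemma 8 therefore improves to $n_j\ge ca\log N/\epsilon^2$.

Let $m_*=\lfloor\beta^2/(50\epsilon^2)\rfloor\ge1$. We use two families of the form (9), each with $1\le m\le m_*$.

**i. Unknown signs:** For $z\in\{-1,1\}^{k\times m}$, let
$$Y=\frac1{2m}\begin{pmatrix}I_m\\ z/\sqrt k\end{pmatrix}\begin{pmatrix}I_m\\ z/\sqrt k\end{pmatrix}^{\!\top},$$
placed on $m+k$ fixed nodes. Flipping one sign moves two entries in the off-diagonal blocks of $\delta_z$ by $\beta/(m\sqrt k)$. The average of $\|\delta_z\|_F^2$ is at most $\beta^2(\frac1{2m}+\frac1{4m})$. So Lemma 8 applies with $a=mk$, $N=2$ and $\rho^2=\beta^2/m$.

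**ii. Unknown locations:** Let $k\ge2$ and $a=mk$, and suppose $N=\lfloor p/a\rfloor\ge2$. Form $a$ disjoint groups of $N$ nodes, and let $z$ select one node from each group. A fixed partition of the groups divides the selected nodes into sets $S_1,\dots,S_m$ of size $k$. Put
$$Y=\frac1a\sum_{j=1}^m\mathbf 1_{S_j}\mathbf 1_{S_j}^\top.$$
Then $\delta_z$ has $m\binom k2$ edges and $\|\delta_z\|_F^2\le\beta^2/m$. Each node selected by $z$ but not by $z'$ contributes $(k-1)\beta^2/a^2$ to the squared distance through its row. So Lemma 8 applies with $\rho^2=\beta^2/(2m)$.

**iii. Sparse changes:** Let $k_*$ be the largest integer with $\binom{k_*}2\le s$. Family i, with $k=\lfloor k_*/2\rfloor$ and $m=\min(m_*,k)$, gives
$$n_j\ge c\,\epsilon^{-2}\min(\sqrt s/\epsilon^2,s).\tag{10}$$
For family ii, take $m=\min(m_*,s)$ and the largest $k$ with $m\binom k2\le s$. Then $\sqrt{sm}\le a\le2\sqrt{sm}$. If $p/\sqrt s\ge16m$, then $N\ge(p/\sqrt s)^{1/2}$, and so
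$$n_j\ge c\,\epsilon^{-2}\min(\sqrt s/\epsilon,s)\,\Lambda.$$
Otherwise $\Lambda\le C\log(1/\epsilon)$, and (10) already gives the bound in Theorem 3. The sparse case of Theorem 4 follows.

**iv. Other structures:** Take $m=1$. A clique on $h+1$ nodes is a perturbation of $h$ nodes. Family i gives order $h$. When $p\ge2(h+1)$, family ii gives order $h\log\lfloor p/(h+1)\rfloor$. Together these give $h\log(ep/h)$.

For blocks, family i with $k=b-1$ gives order $b$. When $N_G\ge2$, place one edge of weight $-\beta/2$ in an unknown block. Lemma 8 with $a=1$, $N=N_G$ and $\rho=\beta$ gives order $\log N_G$. ∎

For the first claim of Remark 2, form $s$ disjoint groups of $\lfloor\binom p2/s\rfloor$ node pairs. Select one edge of weight $\pm\beta/\sqrt{2s}$ in each group. These models are regular by Lemma 7, and Lemma 8 with $\rho=\beta$ gives order $s\Lambda$.

*Proof of Theorem 5:* We use the correlation method of [11]. Choose a prime $N\in(p/2k,p/k]$, so that $N>k$. Consider the graphs of polynomials of degree at most $\ell$ over $\mathbb F_N$, evaluated at $k$ fixed points. They give $N^{\ell+1}$ sets $S$ of $k$ nodes, with pairwise intersections of size at most $\ell\le k/2$.

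Let $\theta_2^*=0$, and let $\theta_1^*=\delta_S$ be given by (9) with $Y=\mathbf 1_S\mathbf 1_S^\top/k$. These changes are $s$-sparse, and distinct ones are at least $\beta/2$ apart.

The density ratio $r_S$ is even and symmetric in the spins of $S$. Hence
$$r_S-1=\sum_{R\subseteq S,\ |R|\ge2}\gamma_{|R|}\prod_{i\in R}x_i,$$
with coefficients $\gamma_j$ that do not depend on $S$. Since $0\le r_S\le2$, we have $\sum_j\binom kj\gamma_j^2\le1$. For $S\ne S'$,
$$0\le\mathbb E_U[(r_S-1)(r_{S'}-1)]=\sum_{j\ge2}\binom{|S\cap S'|}j\gamma_j^2\le\frac{\ell^2}{k^2}\le\frac1{4n}.$$

Answer each query $\psi$ by $\pi_0=\mathbb E_U\psi$ whenever this is allowed. It is always allowed for the second model. If it is not allowed under $\delta_S$, then $\Delta_S=\mathbb E_U[(r_S-1)\psi]$ exceeds both tolerances, which implies
$$2n\Delta_S^2>\pi_0(1-\pi_0)\ge\operatorname{Var}_U\psi.$$
Suppose this happens for $t\ge1$ sets. The Gram matrix of their functions $r_S-1$ has norm at most $1+t/(4n)$. Summing over these sets gives $t/(2n)\le1+t/(4n)$, so $t\le4n\le N^2$.

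Fix the algorithm's random bits, and suppose it makes at most $q$ queries. It receives the same answers for all but $qN^2$ sets. Its output on those answers is within $\epsilon_0$ of at most one $\delta_S$. Averaging over $S$ and the random bits gives $qN^2+1\ge\frac23N^{\ell+1}$. Hence $q\ge\frac13N^{\ell-1}$. ∎

## References

[1] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[2] A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 1991.

[3] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

[4] R. Blei. The Grothendieck inequality revisited. *Mem. Amer. Math. Soc.*, 2014.

[5] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[6] E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 2011.

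[7] M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.

[8] A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *STOC*, 2022.

[9] A. Eskenazis, P. Ivanisvili and L. Streck. Low-degree learning and the metric entropy of polynomials. *Discrete Analysis*, 2023.

[10] F. Fazayeli and A. Banerjee. Generalized direct change estimation in Ising model structure. *ICML*, 2016. arXiv:1606.05302.

[11] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

[12] A. Gangrade, B. Nazer and V. Saligrama. Limits on testing structural changes in Ising models. *NeurIPS*, 2020. arXiv:2011.03678.

[13] B. Kim, S. Liu and M. Kolar. Two-sample inference for high-dimensional Markov networks. *J. R. Stat. Soc. B*, 2021. arXiv:1905.00466.

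[14] K.-Y. Liang and J. Qin. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Stat. Soc. B*, 2000.

[15] S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama and K. Fukumizu. Support consistency of direct sparse-change learning in Markov networks. *Ann. Statist.*, 2017. arXiv:1407.0581.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] V. Vu and J. Lei. Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*, 2012.

[18] R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.
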